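# The Cost of the Prefixial Sampling Oracle: Unconditional Lower Bounds for Cross-Entropy Estimation between Recurrent Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent convergence bounds for the cross-entropy (CE) between language models with an end-of-sequence token count calls to a **P**refixial **S**ampling **O**racle (**PSO**), whose implementation for neural models was left open. This article studies what that oracle costs.

When all next-token probabilities are at least $\gamma$ and the model is a black box, one exact call costs $(1+o(1))/\gamma$ expected forward passes in the worst case, over any fixed alphabet with at least two letters. Knowing the weights does not remove the obstacle. For every $\xi>0$ we construct one LSTM, and one GRU, in exact arithmetic, whose strings have mean length at most $2+o(1)$ as the temperature $T$ tends to $0$. No randomized algorithm approximates its PSO or its entropy to a fixed constant accuracy, at all low temperatures, in time $\gamma^{-1+\xi}=e^{\Theta(1/T)}$. No complexity assumption is used.

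Finally, under nucleus sampling, the entropy of a fixed LSTM or GRU with finite mean length can be uncomputable. No computable convergence rate exists in that case.

## 1 Introduction

The cross-entropy between two deterministic probabilistic automata can be computed by decomposing it over prefixes (Carrasco, 1997). For neural language models, the same decomposition leads to Monte Carlo estimators (Amini et al., 2025).

Anonymous (n.d.) gave non-asymptotic guarantees for such an estimator when the test model is an LSTM or a GRU. The sample size is polynomial in the inverse temperature, the norm of the output matrix, and the mean length of the target's strings. In the presence of an end-of-sequence (*eos*) token, each sample is a call to the PSO. This oracle returns a prefix with probability proportional to the probability that the target generates it. That work leaves open both the implementation of the PSO for neural targets and the extension of its bounds to nucleus sampling.

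The closest lower bounds are of two kinds. In the black-box setting, Price et al. (2026) prove a tight next-token query bound for total variation distance at a fixed length. When the weights are known, Chen et al. (2018) and Marzouk and de la Higuera (2020) prove undecidability results for ReLU networks. The latter also prove EXP-hardness of exact bounded-length equivalence for these networks, and NP-hardness of approximating a distance for general activations.

These results do not settle the cost of the PSO. For a softmax LSTM, the length has a geometric tail and the CE is computable. When the mean length is constant, ordinary sampling takes a constant expected number of forward passes. This leads to the following question.

**Question:** *If a model generates short strings on average, can its PSO be implemented, or its cross-entropy estimated by any other means, at a cost comparable to the known sample-size bounds?*

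We answer negatively in three settings.

1. **Black-box access** (Theorem 1). For $\gamma$-smooth targets, the optimal worst-case cost of an exact PSO call is $(1+o(1))/\gamma$ expected forward passes.
2. **Known weights** (Theorem 2). For one fixed network in exact arithmetic, with mean length at most $2+o(1)$, every algorithm running in time $\gamma^{-1+\xi}$ fails at infinitely many temperatures. This holds for the PSO, for the entropy, and for the CE against a fixed unigram model.
3. **Nucleus sampling** (Theorem 3). For one fixed network in exact arithmetic, with finite mean length, no algorithm approximates the PSO or the entropy to arbitrary accuracy.

Several ingredients are borrowed. The sampler in Theorem 1 is the classical regeneration method (Asmussen et al., 1992; Murdoch and Green, 1998); our contribution there is its optimality, leading constant included. That lower bound places information at the end of long chains of queries, as Price et al. (2026) do. Theorem 2 uses delayed diagonalization (Žák, 1983), which Watson (2014) applied to sampling problems. Theorem 3 uses a series in the style of Specker (1949).

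The main new step makes the temperature select which stage of an endless computation dominates the prefix distribution. The mean length stays bounded, and sampling errors carry negligible prefix mass.

## 2 Background

Let $\Sigma$ be a finite alphabet, $\Delta=\Sigma\cup\{\mathrm{eos}\}$, and $\lambda$ the empty string. An *algorithm* is a probabilistic multitape Turing machine, except in Theorem 1, where only queries are counted.

### 2.1 Stochastic Languages

A finite stochastic language (FSL) is a distribution $P$ on $\Sigma^*$ specified by next-token distributions $P(\cdot|w)$ on $\Delta$. It is *$\gamma$-smooth* if $P(\sigma|w)\ge\gamma$ for all $w$ and $\sigma$.

The *mass* of a set of strings is the sum of their prefix probabilities $P(w\Sigma^*)$. The prefixial norm and the distribution returned by the PSO are
$$\|P\|_p=\sum_wP(w\Sigma^*)=1+\mathbb E_P|w|,\qquad P_p(w)=\frac{P(w\Sigma^*)}{\|P\|_p}.$$
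In particular, $P_p(\lambda)=1/\|P\|_p$. The chain rule gives
$$CE(P,Q)=\mathbb E_{w\sim P}\ln\frac1{Q(w)}=\sum_wP(w\Sigma^*)\sum_{\sigma\in\Delta}P(\sigma|w)\ln\frac1{Q(\sigma|w)}.\tag{1}$$

### 2.2 LSTMs/GRUs

We use the standard single-layer updates, with coordinatewise products:
$$\text{LSTM:}\quad c'=f\,c+i\tanh(Uh+b_\sigma),\qquad h'=o\tanh c',$$
$$\text{GRU:}\quad h'=(1-z)\,h+z\tanh(U(r\,h)+b_\sigma).$$
Here $\sigma$ is the token just read. Each gate $f,i,o,z,r$ is the logistic sigmoid of a linear function of $h$ plus a token-dependent bias. The initial state is part of the model.

At temperature $T$, the next-token distribution is $\mathrm{softmax}(W^\top h/T)$. We write $P_T$ for the resulting FSL and $\gamma_T=\inf_{w,\sigma}P_T(\sigma|w)$.

Arithmetic is exact. All our parameters are *elementary*: they are finite expressions built from rationals, arithmetic operations, $\exp$ and $\ln$. Hence no hard-to-compute information is stored in their digits.

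### 2.3 Programs

We specify networks through an intermediate formalism.

**Definition 1.** A *program* is a finite directed multigraph with a start vertex, together with finitely many real registers $x_i$ having rational initial values in $[-1,1]$. Each vertex $v$ carries a rational matrix $A_v$. Visiting $v$ performs the simultaneous update
$$x_i\leftarrow\tfrac12x_i+\tfrac12\tanh\big(2(A_v\varphi(x))_i-\varphi(x_i)\big),\tag{2}$$
where $\varphi=\tanh$ for LSTMs and $\varphi$ is the identity for GRUs. There are four kinds of vertex.

- A *plain* vertex has one outgoing edge.
- An *exit* vertex also has one outgoing edge. It marks a place where the network will favor eos.
- A *coin* has two outgoing edges, one of which is chosen uniformly.
- A *test* has two outgoing edges, one of which is selected by the sign of $x_i-\tau$, for a specified register $i$ and rational $\tau\in[-1,1]$.

We require a margin $\delta>0$. On every run, each test is preceded by at least two vertices, and the values of $x_i-\tau$ after the two preceding vertices are both at least $\delta$ or both at most $-\delta$. Their common sign selects the edge.

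A sequence of edges is *legal* if it is an initial segment of a run.

**Lemma 1.** *Fix a program, a rational $\eta\in(0,1)$ and an elementary $\Lambda>0$. There is an LSTM (resp. GRU) with elementary parameters, whose alphabet $\Sigma$ is the edge set and whose logits are $\Lambda\,s(\sigma|w)$, such that:*

1. *For every $w\in\Sigma^*$, all scores $s(\sigma|w)$ lie in $[-\eta/4,1+\eta/4]$, and $s(\mathrm{eos}|w)\ge3\eta/4$.*
2. *If $w$ is legal and ends at a non-exit vertex, eos has score $\eta$. Legal continuations have score at least $1$, with equality at plain vertices and coins. Other edges have score at most $0$.*
3. *If $w$ is legal and ends at an exit vertex, eos has score $1$, the outgoing edge has score $\eta$, and other edges have score at most $0$.*

A *stack machine* has a finite control and finitely many stacks over $\{-1,1\}$. Each stack starts with one symbol and is never emptied. In one step the machine reads the tops, flips a fair coin, and pushes or pops at most one symbol per stack. Such machines simulate multitape Turing machines with constant slowdown. Each control state also carries a bit, called the *flag*.

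**Lemma 2.** *For every stack machine $S$, every integer $m\ge3$ and either choice of $\varphi$, there is a program simulating $S$ as follows.*

1. *The start vertex $v_0$ can be chosen to be plain or an exit. The run subsequently reaches an exit exactly when $S$ halts.*
2. *Until then, the vertices $v_1,v_2,\dots$ form blocks of four. The second and fourth vertices of a block are plain. The third is a coin if the current flag is $1$, and is plain otherwise. Among the first vertices of the blocks, there is one coin per step of $S$.*
3. *The number of edges used to simulate $t$ steps depends only on $t$ and is $\Theta(t^{1+1/m})$. The run is a computable function of the coin outcomes.*

These two lemmas are tools, proved in Appendices A.4 and A.5. They build on fractional stack encodings (Siegelmann and Sontag, 1995), the approximation $\tanh x\approx x$ for small signals (Korsky and Berwick, 2019), and the use of sampled tokens to select transitions (Nowak et al., 2023). Universality of sigmoidal networks goes back to Kilian and Siegelmann (1996).

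## 3 The Cost of the PSO under Softmax Sampling

### 3.1 A model-agnostic bound

A *query*, or forward pass, returns the whole vector $P(\cdot|w)$ for any chosen string $w$.

**Theorem 1.** *Fix $\Sigma$ with $|\Sigma|\ge2$.*

1. *Given $\gamma$, one can sample exactly from $P_p$, for every $\gamma$-smooth FSL $P$, with fewer than $1/\gamma$ queries in expectation.*
2. *As $\gamma\to0$, any sampler that is exact for all $\gamma$-smooth FSLs makes at least $(1-o(1))/\gamma$ expected queries on some such $P$ with $\|P\|_p=O(\log^2(1/\gamma))$.*

The proof is in Appendix A.1. The lower bound relies on hiding information from the sampler, so it says nothing about algorithms that inspect the weights. We turn to those next.

### 3.2 A lower bound for LSTMs/GRUs with known weights

Our network almost always emits eos immediately. With a small probability $\nu$, it starts a computation and continues it for about $1/\nu$ tokens. This rare event contributes a constant amount of prefix mass.

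We first choose the computation. Put $t_k=2^{k^2-k}$. Given random bits $b_1,b_2,\dots$, call $k$ *$b$-decided* if $\Pr(b_k=b)\ge1-e^{-k/9}$.

**Lemma 3.** *For every rational $\alpha\in(0,1)$, there is a non-halting stack machine $S$ producing random bits $b_1,b_2,\dots$ such that:*

1. *On every run, the flag equals $b_k$ from step $O(t_k)$ until at least step $t_{k+1}$.*
2. *No algorithm has the following property for all large $k$: on input $k$ it stops within $2^{\alpha k^2}$ steps, and if $k$ is $b$-decided it outputs $b$ with probability at least $2/3$.*

Apply Lemma 2 to $S$, with an exit as the start vertex. Then apply Lemma 1 with
$$\eta=\frac1m,\qquad\Lambda=\frac{1+\eta}{1-\eta}\ln2.$$
Call a token *marked* if it is an edge entering a coin. Let $\mu_T$ be the mass, under $P_T$, of the strings ending in a marked token.

**Lemma 4.** *Let $c_m=(1+\eta)(1+\eta/2)/(1-\eta)$. For this network, as $T\to0$:*

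1. *$\|P_T\|_p\le3+o(1)$ and $2^{-c_m/T}/|\Delta|\le\gamma_T\le2^{-1/T}$.*
2. *$CE(P_T,P_T)=\mu_T\ln2+o(1)$.*
3. *At $T=1/k^2$, we have $\mu_T\ge1/4-o(1)$ if $k$ is $1$-decided, and $\mu_T=o(1)$ if $k$ is $0$-decided.*

Both lemmas are proved in Appendix A.2. Together they give the main result.

**Theorem 2.** *For every $\xi\in(0,1)$, there are an alphabet, an LSTM (resp. GRU) with elementary parameters, and a unigram model $Q$, with the following properties in exact arithmetic.*

*As $T\to0$, the mean length under $P_T$ is at most $2+o(1)$, and $\gamma_T\le2^{-1/T}$. Moreover, no algorithm that receives the integer $1/T$ and runs in expected time $O(\gamma_T^{-1+\xi})$ performs any one of these tasks for all large $1/T$:*

1. *sampling within total variation distance $1/30$ of the PSO distribution of $P_T$;*
2. *estimating $CE(P_T,P_T)$ within $1/30$, with probability at least $2/3$;*
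3. *estimating $CE(P_T,Q)$ within $1/30$, with probability at least $2/3$.*

*Proof.* Since $c_m\to1$, we can choose $m\ge3$ and a rational $\alpha$ with $(1-\xi)c_m<\alpha<1$. Take the network above. At $T=1/k^2$, Lemma 4 gives $\gamma_T^{-1+\xi}=o(2^{\alpha k^2})$. We check that each task distinguishes large $1$-decided $k$ from large $0$-decided $k$.

For task 1, a PSO sample ends in a marked token with probability $\mu_T/\|P_T\|_p$. This is at least $1/12-o(1)$ in the first case and $o(1)$ in the second. The gap exceeds $2/30$, so a constant number of approximate samples suffices.

For task 2, the two values are at least $(\ln2)/4-o(1)$ and $o(1)$.

For task 3, let $Q$ give probability $q_1$ to each marked token and $q_0$ to each other element of $\Delta$, where $\ln(q_0/q_1)=20(1+\ln|\Delta|)$. Then $q_0\ge1/|\Delta|$, and
$$CE(P_T,Q)=\|P_T\|_p\ln(1/q_0)+\mu_T\ln(q_0/q_1).\tag{3}$$
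The two values are at least $5+5\ln|\Delta|-o(1)$ and at most $3\ln|\Delta|+o(1)$.

In each case, stop the algorithm after a large constant multiple of its expected-time bound, using the computable bound of Lemma 4(1), and repeat it a constant number of times. The resulting decision procedure contradicts Lemma 3(2). ∎

The network is fixed, so the algorithm may contain its weights. The difficulty in task 3 lies entirely in the oracle: by (3) and the identity $P_p(\lambda)=1/\|P\|_p$, a constant number of PSO calls solves it.

The exponential order of the bound is correct. The state of a fixed LSTM or GRU stays in a compact set on which its update is Lipschitz. Thus $n$ steps can be followed with $O(n+1/T)$ bits of precision. Since $\gamma_T\ge e^{-O(1/T)}$, the sampler of Theorem 1 gives any fixed accuracy in time $e^{O(1/T)}$.

## 4 The Case of Nucleus Sampling

Nucleus sampling with threshold $\rho$ keeps the shortest list of most probable tokens whose total probability is at least $\rho$, and renormalizes (Holtzman et al., 2020).

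Truncating the test model does not create large finite losses. The least probable retained token is the most probable of a group whose total probability exceeds $1-\rho$. Hence every finite token loss is at most $\ln(|\Delta|/(1-\rho))$.

The difficulty comes from the target. Welleck et al. (2020) showed that truncation can prevent termination. Estimation can be impossible even when the mean length is finite.

**Theorem 3.** *For every $\rho\in(1/2,1)$, there is an LSTM (resp. GRU) with elementary parameters whose nucleus-sampled language $P$, at temperature $1$ and in exact arithmetic, satisfies:*

1. *$\|P\|_p$ and $CE(P,P)$ are finite, and an algorithm can sample exactly from $P$.*
2. *No algorithm, given rational $\epsilon>0$, estimates $CE(P,P)$ within $\epsilon$ with probability at least $2/3$.*
3. *No algorithm, given rational $\epsilon>0$, samples within total variation distance $\epsilon$ of $P_p$.*

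The proof is in Appendix A.3. For this model, the usual Monte Carlo estimator converges by the law of large numbers. However, neither it nor any other computable estimator based on samples from $P$ has a computable sample-size bound $N(\epsilon)$. This excludes bounds such as $C\epsilon^{-a}$, even when $C$ and $a$ depend arbitrarily on the model.

## Conclusion

The PSO can be implemented exactly for every smooth target, and the classical regeneration sampler has the optimal leading constant in the worst case. Its cost is governed by the smoothness of the target, even when the target's strings are short on average. For LSTMs/GRUs, polynomial bounds on the number of PSO calls therefore cannot in general become polynomial running times, whichever estimator is used. Under nucleus sampling, even a computable convergence rate can fail to exist.

## Limitations

**a. On arithmetic precision.** Theorems 2 and 3 concern networks as real-valued mathematical models. A fixed network with fixed-precision states is a finite automaton, and these theorems do not apply to it.

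**b. On the hard instances.** The networks are constructed rather than trained. Theorem 2 shows that each algorithm fails at infinitely many temperatures, which may be sparse.

**c. On the exponent.** Theorem 1 counts forward passes, while Theorem 2 counts Turing machine steps. Since a forward pass requires growing precision, we do not determine the exact exponent of $1/\gamma$ in the latter model.

## References

A. Amini, T. Vieira, and R. Cotterell. 2025. Better estimation of the KL divergence between language models. arXiv:2504.10637.

Anonymous. n.d. Non-asymptotic convergence bounds for cross-entropy estimation between neural auto-regressive language models: Theoretical analysis. ACL submission.

S. Asmussen, P. W. Glynn, and H. Thorisson. 1992. Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation*, 2(2).

R. Carrasco. 1997. Accurate computation of the relative entropy between stochastic regular grammars. *RAIRO Informatique Théorique et Applications*, 31.

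Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. In *NAACL*.

F. C. Hennie and R. E. Stearns. 1966. Two-tape simulation of multitape Turing machines. *Journal of the ACM*, 13(4).

A. Holtzman, J. Buys, L. Du, M. Forbes, and Y. Choi. 2020. The curious case of neural text degeneration. In *ICLR*.

J. Kilian and H. T. Siegelmann. 1996. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 128.

S. A. Korsky and R. C. Berwick. 2019. On the computational power of RNNs. arXiv:1906.06349.

R. Marzouk and C. de la Higuera. 2020. Distance and equivalence between finite state machines and recurrent neural networks: Computational results. arXiv:2004.00478.

D. J. Murdoch and P. J. Green. 1998. Exact sampling from a continuous state space. *Scandinavian Journal of Statistics*, 25(3).

F. Nowak, A. Svete, L. Du, and R. Cotterell. 2023. On the representational capacity of recurrent neural language models. arXiv:2310.12942.

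E. Price, K. Tian, Z. Xun, and Y. Zhu. 2026. Total variation distance estimation in autoregressive models. arXiv:2607.19510.

H. T. Siegelmann and E. D. Sontag. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1).

E. Specker. 1949. Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic*, 14(3).

T. Watson. 2014. Time hierarchies for sampling distributions. *SIAM Journal on Computing*, 43(5).

S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. In *EMNLP*.

S. Žák. 1983. A Turing machine time hierarchy. *Theoretical Computer Science*, 26(3).

## A Technical Results

### A.1 Proof of Theorem 1

**Upper bound.** Define a Markov kernel on $\Sigma^*$ by
$$R(w,w\sigma)=\frac{P(\sigma|w)}{1-\gamma}\quad(\sigma\in\Sigma),\qquad R(w,\lambda)=\frac{P(\mathrm{eos}|w)-\gamma}{1-\gamma}.$$
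Then $P_p=\gamma\delta_\lambda+(1-\gamma)P_pR$. At a nonempty string, this is the identity $P_p(w\sigma)=P_p(w)P(\sigma|w)$. At $\lambda$, it follows from $\sum_wP_p(w)P(\mathrm{eos}|w)=1/\|P\|_p$.

Iterating gives
$$P_p=\sum_{n\ge0}\gamma(1-\gamma)^n\,\delta_\lambda R^n.$$
So we draw $n$ with probability $\gamma(1-\gamma)^n$ and take $n$ steps of $R$ from $\lambda$. The expected number of queries is $1/\gamma-1$.

**Lower bound.** Put $q=|\Sigma|$, $\ell=\lceil\log_q(1/\gamma)\rceil$ and $d=\ell^2$. For $a\in\Delta$, let $[a]$ give probability $1-q\gamma$ to $a$ and $\gamma$ to every other symbol. Let $\mathcal U$ give probability $\gamma$ to eos and $(1-\gamma)/q$ to each letter.

For a function $f$ from strings with length in $[\ell,\ell+d)$ to $\Sigma$, define
$$P_f(\cdot|w)=\begin{cases}\mathcal U&|w|<\ell,\\ [f(w)]&\ell\le|w|<\ell+d,\\ [\mathrm{eos}]&|w|\ge\ell+d.\end{cases}$$
For $u\in\Sigma^\ell$, let $z_u$ be the string of length $\ell+d$ obtained by following $f$ from $u$. Let $P_{f,u}$ use $\mathcal U$ at $z_u$ and all its extensions, and agree with $P_f$ elsewhere. For small $\gamma$, all these languages are $\gamma$-smooth.

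The set $\Sigma^{\le\ell+d}$ has the same mass $M=(1+o(1))d$ under both languages, and $\|P_f\|_p=M+o(1)$. Passing to $P_{f,u}$ increases the prefixial norm by
$$\Big(\frac{1-\gamma}q\Big)^{\ell}(1-q\gamma)^d\Big(\frac1\gamma-\frac1{1-q\gamma}\Big)=(1-o(1))\frac{q^{-\ell}}\gamma\le1.$$
The PSO probabilities of $\Sigma^{\le\ell+d}$ therefore differ by $(1-o(1))q^{-\ell}/(\gamma d)$.

Say that $u$ is *hit* if some query has $z_u$ as a prefix. With the same internal randomness, the sampler behaves identically on $P_f$ and $P_{f,u}$ unless $u$ is hit. So the probability of hitting $u$ under $P_f$ is at least the difference just computed. Summing over $u$, the number $H$ of hits satisfies
$$\mathbb EH\ge\frac{1-o(1)}{\gamma d}\qquad\text{for every }f.\tag{4}$$

Now choose $f$ uniformly, and let $N$ be the number of queries on $P_f$. We may assume $\mathbb EN<\infty$. Call a string of length $\ell+d$ *supported* if, at termination, at least $d-\ell$ of its prefixes with length in $[\ell,\ell+d)$ have been queried.

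Different supported strings $z_u$ use disjoint sets of queries, so there are at most $N/(d-\ell)$ of them. Conditionally on the final transcript, the unqueried values of $f$ are independent and uniform. Hence an unsupported string equals some $z_u$ with probability at most $q^{-\ell}$. Each query has at most one prefix of length $\ell+d$, and so
$$\mathbb EH\le\Big(\frac1{d-\ell}+q^{-\ell}\Big)\mathbb EN=\frac{1+o(1)}d\,\mathbb EN.$$
Together with (4), this proves the bound for some $f$. ∎

### A.2 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Take an efficient enumeration $\mathcal A_1,\mathcal A_2,\dots$ of algorithms, in which each occurs infinitely often and $\mathcal A_i$ has description length $O(i)$. Let $\tilde{\mathcal A}_i(k)$ be the output bit of $\mathcal A_i$ on input $k$. Its value is $0$ if no bit is returned within $2^{\lceil\alpha k^2\rceil}$ steps.

Put $k_1=1$ and $k_{i+1}=2^{2^{k_i}}$. Let $a_i=1$ if $\Pr(\tilde{\mathcal A}_i(k_i)=1)<1/2$, and $a_i=0$ otherwise. Define the bits as follows.

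- For $k_i\le k<k_{i+1}-1$, the bit $b_k$ is the majority of $2k+1$ independent runs of $\tilde{\mathcal A}_i(k+1)$.
- For $k=k_{i+1}-1$, the bit $b_k$ equals $a_i$, computed by enumerating all coin sequences.

One fixed machine can simulate $t$ steps of a multitape machine with description length $n$ in time $\mathrm{poly}(n)\,t\log t$ (Hennie and Stearns, 1966). The first case thus takes $2^{\alpha k^2+O(k)}$ steps. The second takes $2^{2^{O(k_i^2)}}=2^{O(k)}$ steps. Both bounds are $o(t_k)$.

In stage $k=1,2,\dots$, the machine $S$ computes $b_k$, counts to $t_k$ in binary, and then sets its flag to $b_k$. The stage takes between $t_k$ and $O(t_k)$ steps. This proves statement 1.

Suppose an algorithm has the property in statement 2. It equals $\mathcal A_i$ for an index $i$ so large that the property holds for all $k\ge k_i$.

The integer $k_{i+1}-1$ is $a_i$-decided. Suppose $k+1$ is $a_i$-decided, where $k_i\le k<k_{i+1}-1$. Each run defining $b_k$ then returns $a_i$ with probability at least $2/3$. By Hoeffding's inequality, $k$ is $a_i$-decided.

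By downward induction, $k_i$ is $a_i$-decided. Hence $\tilde{\mathcal A}_i(k_i)=a_i$ with probability at least $2/3$, contrary to the definition of $a_i$. ∎

**Proof of Lemma 4.** Put
$$\nu=e^{-(1-\eta)\Lambda/T}=2^{-(1+1/m)/T},\qquad\beta=e^{-\eta\Lambda/T}.$$
Both tend to $0$. Normalize softmax weights so that score $1$ has weight $1$. Then score $\eta$ has weight $\nu$, and a nonpositive score has weight at most $\nu\beta$.

*Legal strings.* By Lemma 1(3), the first legal edge has probability between $(1-o(1))\nu$ and $\nu$. After any nonempty legal prefix, the probability of a legal continuation is at least $1-\nu-|\Sigma|\nu\beta$. At a plain vertex it is at most $1/(1+\nu)$. Conditionally on being legal, the continuation has the law prescribed by the program.

Let $\mathbf P(w)$ be the probability that the program's run begins with $w$. The vertices $v_2,v_4,\dots$ are plain. So, uniformly over legal $w$ of length $n\ge1$,
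$$(1-o(1))\,\nu\,\big(1-(1+o(1))\nu\big)^n\ \le\ \frac{P_T(w\Sigma^*)}{\mathbf P(w)}\ \le\ \nu\,(1+\nu)^{-\lfloor(n-1)/2\rfloor}.\tag{5}$$
Summing the upper bound and including $\lambda$, legal strings have mass at most $3+2\nu$.

*Illegal strings.* The probability of ever emitting an illegal edge is at most $(3+2\nu)|\Sigma|\nu\beta$. By Lemma 1(1), eos always has probability at least
$$e^{-(1-\eta/2)\Lambda/T}/|\Delta|=\nu\sqrt\beta/|\Delta|.$$
So the expected number of prefixes generated from the first illegal edge onward is at most $|\Delta|/(\nu\sqrt\beta)$. Illegal strings therefore have mass $O(\sqrt\beta)=o(1)$.

*Statement 1.* The two mass bounds give $\|P_T\|_p\le3+o(1)$. The first legal edge shows that $\gamma_T\le\nu\le2^{-1/T}$. The range of the scores gives $\gamma_T\ge e^{-(1+\eta/2)\Lambda/T}/|\Delta|=2^{-c_m/T}/|\Delta|$.

*Statement 2.* Uniformly over legal prefixes, the next-token entropy is $\ln2+o(1)$ at coins and $o(1)$ elsewhere. At illegal prefixes it is at most $\ln|\Delta|$. Now apply (1).

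*Statement 3.* Let $T=1/k^2$. By Lemmas 2 and 3, every run has flag $b_k$ throughout a deterministic interval $I$ of positions, extending from
$$O\big(t_k^{1+1/m}\big)=o(1/\nu)\qquad\text{to}\qquad\Omega\big(t_{k+1}^{1+1/m}\big)=\omega(1/\nu).$$

Suppose $k$ is $1$-decided. With $\mathbf P$-probability $1-o(1)$, the token at every position $n\in I$ with $n\equiv3\pmod4$ is marked. Summing the lower bound in (5) over these positions gives $\mu_T\ge1/4-o(1)$.

Suppose $k$ is $0$-decided. By the upper bound in (5), positions outside $I$ contribute $o(1)$ to $\mu_T$, and so do runs with $b_k=1$. The remaining legal marked tokens come from the coins of $S$ itself. On any run, there are $O(n^{m/(m+1)})$ of these among the first $n$ positions. Summation by parts bounds their contribution by $O(\nu^{1/(m+1)})=o(1)$. ∎

### A.3 Proof of Theorem 3

Let $K\subset\{1,2,\dots\}$ be the halting set. Fix a deterministic machine that lists each element of $K$ once, lists at most one element per step, and never lists $a$ before step $a$.

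The stack machine $S$ always has flag $1$. It draws $n\ge1$ with probability $2^{-n}$ and runs the enumeration for $n$ steps. If $a$ is listed at step $n$, it counts to $2^{\lfloor3(n-a)/4\rfloor}$. In either case it then halts.

Apply Lemma 2 with $m=3$ and a plain start vertex. Apply Lemma 1 with $\eta=1/2$ and a sufficiently large integer $\Lambda$. After a legal prefix, the nucleus then consists of:

- the legal edge, at a plain vertex or a test;
- both legal edges, at a coin, since each alone has probability at most $1/2<\rho$;
- eos alone, at an exit.

Thus $P$ is exactly the law of the run up to its exit. It can be sampled by Lemma 2(3).

Given $n$, the length $\ell_n$ and the number $N_n$ of coins are computable integers, with $\ell_n/5\le N_n\le\ell_n$. If nothing is listed at step $n$, then $\ell_n\le\mathrm{poly}(n)$. If $a$ is listed, then
$$\Omega(2^{n-a})\le\ell_n\le\mathrm{poly}(n)+O(2^{n-a}).$$
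A complete run with $N$ coins has probability $2^{-N}$. Therefore
$$\|P\|_p=1+\sum_n2^{-n}\ell_n,\qquad CE(P,P)=\ln2\sum_n2^{-n}N_n.$$
Both series converge, because each $a$ is listed at most once. This proves statement 1.

Both series have computable nonnegative terms. For some rational $c>0$, the $n$-th term is at least $c2^{-a}$ whenever $a$ is listed at step $n$. Suppose we know the sum of either series within $c2^{-a}/4$. Add terms until the partial sum is at least this estimate minus $c2^{-a}/2$. The remaining tail is then below $c2^{-a}$. Hence $a\in K$ exactly when it has already been listed.

An estimator as in statement 2 would thus decide $K$ with probability at least $2/3$. So would a sampler as in statement 3, because repeated sampling estimates $P_p(\lambda)=1/\|P\|_p$ to any accuracy. Such a decision procedure can be made deterministic: enumerate its finite coin sequences until one answer has accumulated probability above $1/2$. This contradicts the undecidability of $K$. ∎

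### A.4 Proof of Lemma 1

Let $\hat h$ be the vector multiplied by $U$, namely $h$ in an LSTM and $rh$ in a GRU. The *value* of a unit is its cell state in an LSTM and its hidden state in a GRU.

**Registers.** For each register $i$, create a unit $(i,*)$ and a unit $(i,v)$ for each vertex $v$. All of them hold the value $x_i$. Their forget and input gates (resp. update gates) equal $1/2$.

The output gate (resp. reset gate) of $(i,v)$ equals $3/4$ on tokens entering $v$, using the bias $\ln3$, and equals $1/2$ otherwise. That of $(i,*)$ always equals $1/2$. Thus $\hat h_{i,*}=\varphi(x_i)/2$. The difference $\hat h_{i,v}-\hat h_{i,*}$ is $\varphi(x_i)/4$ for the entered vertex, and exactly $0$ for the others.

Give every unit of register $i$ the pre-activation
$$8\sum_{v,j}(A_v)_{ij}\big(\hat h_{j,v}-\hat h_{j,*}\big)-2\hat h_{i,*}.$$
This implements (2).

Write $x^{(n)}$ for the registers after the visit to $v_n$. Initialize the GRU with $x^{(0)}$. Initialize the LSTM with the initial register values, and with outputs gated as if $v_0$ had just been entered. After $n\ge1$ legal tokens, the GRU holds $x^{(n)}$ and the LSTM holds $x^{(n-1)}$.

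**Vertex indicators.** Fix a small rational $\zeta>0$. Each remaining unit has constant gates, and its value evolves as
$$c\leftarrow\zeta c+(1-\zeta)\tanh a,$$
where $a$ is its pre-activation. Its output is $\psi(c)$, with $\psi=\frac12\tanh$ for LSTMs and $\psi$ the identity for GRUs. These values stay in $[-1,1]$. One unit is held at $c=1/2$, which supplies constant terms in the logits.

For each vertex $v$, create a unit with initial value $c_v=\frac12\mathbf 1[v=v_0]$. On an edge $u\to u'$, its pre-activation is the bias
$$a=\operatorname{artanh}\frac{\mathbf 1[u'=v]-\zeta\,\mathbf 1[u=v]}{2(1-\zeta)}.$$
Put $e_v=\psi(c_v)/\psi(1/2)$. On legal strings, induction shows that $e_v$ is exactly the indicator that the current vertex is $v$. On arbitrary nonempty strings, it is within $O(\zeta)$ of the indicator that the last token enters $v$.

An edge leaving a plain vertex or coin $v$ gets score $e_v$. An edge leaving an exit $v$ gets score $\eta e_v$. The score of eos is $\eta+(1-\eta)\sum_{v\text{ exit}}e_v$.

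**Tests.** Consider the edge that leaves a test $v$ when $x_i-\tau$ has sign $\varsigma\in\{-1,1\}$. Give it a unit with initial value $-1$ and pre-activation
$$a=B\Big(\varsigma\big(2\hat h_{i,*}-\varphi(\tau)\big)-3\cdot\mathbf 1[\text{the token does not enter }v]\Big).$$
Its score is $\frac12+(\frac12+\frac\eta4)\,\psi(c)/\psi(1)$, which always lies in $[-\eta/4,1+\eta/4]$.

On the $n$-th token, this unit reads $x_i^{(n-1)}$ in a GRU and $x_i^{(n-2)}$ in an LSTM. Use the margin condition and the bound $\varphi'\ge1/3$ on $[-1,1]$. On legal strings, they give $a\ge B\delta/3$ when the edge is selected, and $a\le-B\min(1,\delta/3)$ otherwise.

For small $\zeta$ and a large integer $B$, the score is at least $1$ in the first case and at most $0$ in the second. This proves statements 2 and 3. Decreasing $\zeta$ further, if needed, gives statement 1. ∎

### A.5 Proof of Lemma 2

Since $|\tanh y-y|\le|y|^3/3$, update (2) satisfies
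$$x_i'=(A_vx)_i+O\Big(|x_i|^3+\sum_{j:(A_v)_{ij}\ne0}|x_j|^3\Big).\tag{6}$$
Our matrices have at most two nonzero entries per row, each of absolute value at most $3$. The constant in (6) is therefore absolute.

An *instruction* is a linear assignment, a test, or a coin of $S$. We follow each instruction by three vertices with identity matrix. The middle one is a coin with two parallel edges when the flag is $1$, and all other added vertices are plain. The start vertex, tests and coins also have identity matrix.

The graph stores the control state of $S$ and all other finite control information. When $S$ halts, the run finishes its block and enters an exit with a self-loop. This gives statements 1 and 2.

We first describe the instructions with the error in (6) ignored, and then bound the error.

**Registers.** Fix a small rational $\theta>0$ and then a large integer $D_0$. The program works in epochs $D=D_0,2D_0,4D_0,\dots$, and epoch $D$ simulates $D^m$ steps.

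A stack $s_1\dots s_n$ with top $s_1$ has code $\kappa=\sum_is_i3^{-i}$. Thus $1/6<|\kappa|<1/2$, and $\kappa$ has sign $s_1$. For each level $j=1,\dots,m$ we keep:

- a ruler $u_j=\theta2^{-D^j}$;
- a counter $n_j$;
- a group $X_j$, consisting of a scale $g_j=\theta2^{-D^j}$ and, for each stack, a register $x_j=g_j\kappa$.

At level $j$, pushing $s$ is the assignment $x_j\leftarrow(x_j+sg_j)/3$. Popping $s$ is $x_j\leftarrow3x_j-sg_j$.

There are also two pairs $(y,z)$, each consisting of a timer and a probe. Successive loops below use the two pairs alternately. Initially the rulers and $X_m$ have their stated values, and all other registers are $0$.

**Routines.**

- $\mathrm{Loop}(u;X;c)$, where $c\in\{0,\frac12,2\}$. Set $y\leftarrow u$. While $y<3\theta/4$, double $y$, multiply the registers in $X$ by $c$, and assign $0$ to the idle pair. If $u=\theta2^{-d}$ on entry, there are exactly $d$ iterations.
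- $\mathrm{Read}(x)$. Copy $x$ into the probe $z$ of the next loop, and run $\mathrm{Loop}(u_1;z;2)$. This leaves $z=2^Dx$.
- $\mathrm{Refresh}(j)$, for $j<m$. Run $\mathrm{Loop}(u_1;X_j;0)$ and set $X_j\leftarrow X_{j+1}$. Then run $\mathrm{Loop}(u_j;X_j;\frac12)$ and $\mathrm{Loop}(u_{j+1};X_j;2)$. This copies level $j+1$ at the scale of level $j$.
- $\mathrm{Step}$. For each stack, run $\mathrm{Read}(x_1)$ and test the sign of $z$. Flip the coin of $S$. Apply the resulting stack operations at all levels simultaneously.
- $\mathrm{Run}(j)$. Repeat the following $D$ times: if $j=1$, do $\mathrm{Step}$; otherwise do $\mathrm{Refresh}(j-1)$ and then $\mathrm{Run}(j-1)$.

To count the repetitions in $\mathrm{Run}(j)$, first run $\mathrm{Loop}(u_1;n_j;0)$, set $n_j\leftarrow u_1$, and run $\mathrm{Loop}(u_1;n_j;\frac12)$. After each repetition, double $n_j$, read it, and stop if $z>3\theta/4$. After $i$ repetitions we have $z=\theta2^{i-D}$, so this stops at $i=D$.

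An epoch executes $\mathrm{Run}(m)$. Then, for each $j$, it executes $\mathrm{Loop}(u_j;u_j;\frac12)$ exactly $j$ times, scaling $X_m$ along with $u_m$ when $j=m$. Each such loop doubles the exponent of the ruler, so the rulers and $X_m$ are ready for epoch $2D$. All lower levels are refreshed before the first step of that epoch. Since $m$ is fixed, the whole program is a finite graph.

**Time.** A step costs $\Theta(D)$ instructions. $\mathrm{Refresh}(j-1)$ costs $O(D^j)$ and occurs $D^{m-j+1}$ times per epoch. Counters cost $O(D)$ per repetition, and changing epochs costs $O(D^m)$.

An epoch therefore has $\Theta(D^{m+1})$ instructions, on a schedule independent of the data. Summing over epochs gives statement 3. It remains to show that the errors in (6) never change the outcome of a test. We argue by induction on time, assuming all earlier tests were correct.

**Clearing.** For small $\theta$, a block that assigns $0$ to a register with $|x|\le2\theta$ leaves it with magnitude at most $x^2$. Every loop has at least $D$ iterations. So a register cleared in the current or the preceding epoch has magnitude at most $2^{-2^{D/2}}$ when reused.

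Every copy goes into a cleared register, and its source has magnitude at least $2^{-O(D^m)}$. By (6), copying $x$ thus incurs only the relative error $O(x^2)$.

**Scales.** Holding, doubling or halving a register $x$ also incurs relative error $O(x^2)$. In epoch $D$, all registers other than timers and probes have magnitude at most $2^{-D/2}$. The accumulated relative error of any ruler, counter or scale is therefore at most
$$\sum_{\text{epochs}}O\big(D^{m+1}2^{-D}\big),$$
which is arbitrarily small for large $D_0$.

A timer or probe grows geometrically to magnitude at most $2\theta$. It is then held for only a bounded number of instructions before its clearing begins. This adds relative error $O(\theta^2)$, which is never copied to another register.

All these relative errors are below $1\%$. Timer and counter tests compare $3\theta/4$ with a value that is nominally either $\theta$ or at most $\theta/2$. They are correct with margin $\theta/5$.

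**Stacks.** Put $\kappa_j=x_j/g_j$, using the actual register values. While level $j$ is in use and $|\kappa_j|\le1$, each vertex applies the intended affine map to $\kappa_j$, with additive error $O(4^{-D^j})$. The same holds during the copying and rescaling in a refresh.

For $j<m$, a refresh leaves $|\kappa_j-\kappa_{j+1}|=O(D^m4^{-D^j})$. At most $D^j$ stack operations occur before the next refresh, and each multiplies this difference by at most $3$. Hence
$$|\kappa_j-\kappa_{j+1}|=O\big(D^{m+1}(3/4)^{D^j}\big).$$

At level $m$, an error introduced at stack depth $n$ has been multiplied by $3^{n-n'}\le3^n$ when the depth is $n'$. Since $m\ge3$, the depth during epoch $D$ is at most $1+\frac87D^m$. Therefore
$$|\kappa_m-\kappa|\le\sum_{\text{epochs}}O\Big(D^{m+1}\big(3^{8/7}/4\big)^{D^m}\Big).$$

As $3^{8/7}<4$, a large $D_0$ ensures $|\kappa_j-\kappa|\le1/100$ at every level in use. This maintains $|\kappa_j|\le1$. It also shows that each stack probe has the sign of the top symbol and magnitude at least $\theta/7$.

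All these estimates hold at the identity vertices preceding each test. The program therefore has margin $\delta=\theta/7$, and the induction is complete. ∎
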